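\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[style=definition]{definition}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\Fib}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ord}{\operatorname{ord}}

\title{Periodic Zeros and the Inversion of the Lehmer Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lehmer curve of a positive measure is the ratio of its Mellin
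transform at two orders one unit apart. We find what this ratio
forgets, with no hypothesis on growth or tails. Call a zero of the
Mellin transform periodic if all its integer translates in the strip
of convergence are zeros too. Every Mellin transform is a function
computed explicitly from the curve, multiplied by the canonical product
over its periodic zeros. The curve and these zeros therefore determine
the measure up to a constant factor. Exponential decay along vertical
lines acts as further zeros at infinity, and off a discrete set of
critical rates the total count gives the dimension of the space of
signed measures with the same curve. For log-concave and power-tailed
laws, under a mild tail condition, a similar count gives the dimension
of the positive fiber and a necessary and sufficient condition for
determinacy. Among general laws, every finite-dimensional compact convex
set occurs as a fiber. Geometric growth of the curve does not imply
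indeterminacy, which answers a question of Ataei, and a product of
independent $F$ variables is determined exactly when it has at most two
factors.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

Inference from a summary of a law requires knowing what the summary
leaves out. The characteristic function leaves out nothing, and the loss
in the moment sequence is described by the theory of the moment problem.
This paper describes the loss in the Lehmer transform
\begin{equation}\label{eq:def}
 \Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)},\qquad
 Z_\mu(s)=\int_0^\infty x^s\dd\mu(x).
\end{equation}
Two measures have the same curve when their partition functions $Z$
differ by a factor of period one, called a gauge. The problem is to
decide which gauges occur over a given curve.

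Ataei~\cite{ataei} developed the statistical theory of the curve and
proved two things about this problem. If $\Leh_\mu(s+1)/\Leh_\mu(s)\to1$
as $s\to\infty$, the curve determines the measure. If the curve has an
imaginary period of resonant type, as for the lognormal, it does not.
The first open problem of~\cite{ataei} is to close the gap, and the
proposed solution is that geometric growth of the curve always produces
a nontrivial fiber. For laws with two power tails the curve lives on a
bounded interval, where growth has no meaning, and the classification
in~\cite{ataei} holds only up to a gauge. Inversion on compactly
supported measures is taken up again in~\cite{lml}.

The equation $Z(s)=g(s)Z(s-1)$ has two classical uniqueness theories.
The real one, from Bohr and Mollerup to Webster and
Marichal--Zena\"idi~\cite{webster,marichal}, uses convexity and needs a
half-line on which $g$ grows slowly. The complex one begins with
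Wielandt's characterization of the Gamma function~\cite{remmert}. Its
form closest to our work is the verification result of Kuznetsov and
Pardo~\cite[Proposition~2]{kp}, which identifies a Mellin transform with
a solution that is zero-free and whose reciprocal is
$o(e^{2\pi|\Im s|})$; see~\cite{ps} for the theory of the equations
that arise from L\'evy processes. Both theories give sufficient
conditions for uniqueness. On the other side, the fiber of the lognormal
curve, whose study goes back to Heyde~\cite{heyde}, is known from work
on length biasing~\cite{pakes,lopez,agk}.

We show that the answer for an arbitrary curve lies in the
\emph{periodic zeros} of $Z_\mu$, those that recur along a whole
progression $z+\Z$ within the strip of convergence. They can cancel in
ratio~\eqref{eq:def}, and Theorem~\ref{thm:inversion} shows by an
explicit formula that nothing else is lost.
Theorem~\ref{thm:linear} then counts the signed solutions: each
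conjugate pair of periodic zeros contributes two dimensions, and so does
each multiple of $2\pi$ below the rate at which $Z_\mu$ decays along
vertical lines. Theorem~\ref{thm:tame} carries the count over to
positive measures for a class of laws of log-concave type, where it
becomes a necessary and sufficient condition for determinacy.
Theorem~\ref{thm:convex} explains why a restriction of this kind is
needed, since in general positivity can cut out any compact convex set.

The resulting frontier differs from the proposed one. A lognormal law
with a small atom added is determined by its curve. A product of three
$F$ variables is not, although its curve is a rational function. A
mixture of two half-Cauchy laws of different scales is determined unless
the weights are equal, and then its fiber has infinite dimension. On the
statistical side, an ordinary and a size-biased sample identify a signal
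observed through multiplicative noise of unknown law, provided the
noise has no periodic zero.

Section~\ref{sec:found} introduces the invariants;
Section~\ref{sec:inv} inverts the transform;
Sections~\ref{sec:dim} and~\ref{sec:pos} compute the signed and the
positive fibers; Sections~\ref{sec:char} and~\ref{sec:stat} apply the
results; Section~\ref{sec:concl} states what remains open. Proofs are in
the Appendix.

%=====================================================================
\section{Foundations}\label{sec:found}
%=====================================================================

Let $\mu$ be a nonzero positive Borel measure on $(0,\infty)$, and let
$I=I(\mu)$ be the interior of the interval on which $Z_\mu$ is finite.
We assume throughout that $I$ has length greater than one. This says
only that the curve is defined on a nonempty open interval, namely
$S=I\cap(I+1)$. The function $Z_\mu$ is holomorphic on the strip
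$\Omega=\{\Re s\in I\}$. It is bounded on every \emph{closed substrip},
meaning a set $\{\Re s\in E\}$ with $E\subset I$ compact. The curve
extends meromorphically to $\{\Re s\in S\}$, and we put
$K_\mu=\log Z_\mu$ on $I$.

Measures are identified with their images under $t=\log x$. Thus
$Z_\mu(s)=\int e^{st}\dd\mu(t)$, and the letter $f$ always denotes a
density on the logarithmic scale.

\begin{definition}[Fibers]
The \emph{linear fiber} $V_\mu$ is the space of real Radon measures
$\nu$ such that $\int e^{st}\dd|\nu|<\infty$ for $s\in I$ and
$Z_\nu(s)=\Leh_\mu(s)Z_\nu(s-1)$ for $s\in S$. The \emph{gauge} of
$\nu\in V_\mu$ is $G_\nu=Z_\nu/Z_\mu$. The \emph{fiber} $\Fib_\mu$
consists of the nonzero positive members of $V_\mu$, and
$\dim\Fib_\mu$ is the dimension of its linear span minus one. The
measure is \emph{determined} if $\dim\Fib_\mu=0$.
\end{definition}

\begin{definition}[Periodic zeros]
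A class $z+\Z$ is a \emph{periodic zero} of $\mu$ if its multiplicity
\[
 \min\{\ord_{z+k}Z_\mu:\ k\in\Z,\ z+k\in\Omega\}
\]
is positive. Periodic zeros are nonreal and come in conjugate pairs. We
list those in the upper half-plane, with multiplicity, as
$x_j+iy_j+\Z$, write $n_\mu\le\infty$ for their number, and set
\begin{equation}\label{eq:Pi}
 \Pi_\mu(s)=\prod_j\bigl(1-2q_j\cos2\pi(s-x_j)+q_j^2\bigr),
 \qquad q_j=e^{-2\pi y_j}.
\end{equation}
\end{definition}

The $j$th factor has simple zeros at $x_j\pm iy_j+\Z$ and no others.

\begin{definition}[Width]
The \emph{width} $w_\mu\in[0,\infty]$ is the supremum of the $v\ge0$
for which $e^{v|\Im s|}Z_\mu(s)$ is bounded on every closed substrip.
\end{definition}

If $w_\mu>0$, Fourier inversion gives $\mu$ the density
\begin{equation}\label{eq:fourier}
 f(t)=\frac1{2\pi}\int_\R Z_\mu(s+iy)\,e^{-(s+iy)t}\dd y,\qquad s\in I,
\end{equation}
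which is holomorphic for $|\Im t|<w_\mu$. On the original scale the
density continues to the sector $|\arg x|<w_\mu$ of the Riemann surface
of the logarithm.

\begin{restatable}[Gauges]{lemma}{lemgauge}\label{lem:gauge}
The following hold.
\begin{enumerate}
\item If the curve of a positive measure $\nu$ agrees with $\Leh_\mu$ on
a nonempty open interval, then $I(\nu)=I(\mu)$ and $\nu\in\Fib_\mu$.
\item Product~\eqref{eq:Pi} converges to an entire function of period
one that is positive on $\R$.
\item For $\nu\in V_\mu$ the gauge extends to a meromorphic function of
period one on $\C$, real and finite on $\R$, and $G_\nu\Pi_\mu$ is
entire. The map $\nu\mapsto G_\nu$ is linear and injective.
\end{enumerate}
\end{restatable}

By part (i), a determined measure is fixed up to a constant factor by
any arc of its curve.

%=====================================================================
\section{Inversion}\label{sec:inv}
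%=====================================================================

For an integer $k$, the quotient $Z_\mu(\cdot)/Z_\mu(\cdot+k)$ is a
finite product of translates of the curve or of their reciprocals.
Hence the curve determines, for $z\in\Omega$, the number
\begin{equation}\label{eq:d}
 d(z)=\max\bigl\{\ord_zZ_\mu-\ord_{z+k}Z_\mu:\ k\in\Z,\ z+k\in\Omega\bigr\}.
\end{equation}
It is the order of $Z_\mu$ at $z$ less the multiplicity of $z+\Z$ as a
periodic zero.

\begin{restatable}[Inversion]{theorem}{thminversion}\label{thm:inversion}
Let $[s-\frac12,s+\frac12]\subset I$. Then:
\begin{enumerate}
\item with an absolutely convergent integral and sum,
\begin{equation}\label{eq:inversion}
 K_\mu'(s)=\frac\pi2\int_\R
 \frac{\log|\Leh_\mu(s+\frac12+iy)|}{\cosh^2\pi y}\dd y
 +\pi\sum_{|\Re z-s|<1/2}(\ord_zZ_\mu)\,\Re\cot\pi(s-z);
\end{equation}
\item one has $Z_\mu=W\,\Pi_\mu$, where $W$ is holomorphic on $\Omega$
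and $W'(s)/W(s)$ is the right side of formula~\eqref{eq:inversion} with
$d(z)$ in place of $\ord_zZ_\mu$, so that the curve determines $W$ up to
a positive constant;
\item every $\nu\in\Fib_\mu$ has gauge $c\,\Pi_\nu/\Pi_\mu$ with $c>0$.
\end{enumerate}
In particular the curve and the periodic zeros together determine the
measure up to a constant factor.
\end{restatable}

In the absence of zeros, formula~\eqref{eq:inversion} is N\"orlund's
integral for the principal solution of a difference
equation~\cite{norlund}. The theorem says that a Mellin transform is
always the principal solution, corrected for its zeros. The function $W$
plays the part of the Gamma function of the curve, whether or not a
Bohr--Mollerup theorem holds. Over the lognormal curve $W$ is the
Gaussian moment function. Heyde's densities have a product~\eqref{eq:Pi}
with one factor, and for the lattice companion
in~\cite[Section~5]{ataei} it is Jacobi's triple product.

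\begin{corollary}[Injectivity]\label{cor:inj}
The Lehmer transform is injective on probability laws without periodic
zeros. This class contains all laws for which $\log X$ is infinitely
divisible.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:gauge}(i) and Theorem~\ref{thm:inversion}(iii). In
the infinitely divisible case the L\'evy--Khintchine formula writes
$Z_\mu$ as an exponential on $\Omega$.
\end{proof}

The lognormal characterization of~\cite[Section~6]{ataei} is the case of
a log-affine curve.

%=====================================================================
\section{Dimension}\label{sec:dim}
%=====================================================================

A gauge is a meromorphic function of $e^{2\pi is}$, and it can have a
pole only where $Z_\mu$ vanishes periodically. The next theorem extends
this rule to the two ends $\pm i\infty$, where decay at rate $2\pi k$
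counts as a zero of order $k$. Trigonometric polynomials below are real
and have period one.

\begin{restatable}[Linear fiber]{theorem}{thmlinear}\label{thm:linear}
The following hold for every $\mu$.
\begin{enumerate}
\item If $n_\mu$ and $w_\mu$ are finite, every gauge has the form
$P/\Pi_\mu$, where $P$ is a trigonometric polynomial with
$\deg P\le n_\mu+w_\mu/2\pi$.
\item If $\Pi$ is a product of $k<\infty$ of the factors of $\Pi_\mu$,
and $P$ is a trigonometric polynomial with $\deg P<k+w_\mu/2\pi$, then
$P/\Pi$ is the gauge of a member of $V_\mu$ with a continuous density.
\item Consequently
\begin{equation}\label{eq:RR}
 \dim V_\mu\le1+2n_\mu+2\Bigl\lfloor\frac{w_\mu}{2\pi}\Bigr\rfloor,
\end{equation}
with equality whenever $w_\mu\notin2\pi\Z$, infinite values included.
\end{enumerate}
\end{restatable}

Part (i) follows Wielandt in expanding a periodic quotient in a Fourier
series. It requires neither the absence of zeros nor a lower bound on
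$|Z_\mu|$, and for this reason it has a converse.

\begin{restatable}[Determinacy and growth]{corollary}{cordet}\label{cor:det}
The following hold.
\begin{enumerate}
\item If $n_\mu=0$ and $w_\mu<2\pi$, then $\mu$ is determined. Thus an
undetermined measure either has a periodic zero or has a density that
continues analytically to $|\arg x|<2\pi$.
\item If $I$ has length greater than two and $\delta$ is a point mass,
then $\mu+\varepsilon\delta$ is determined for all but countably many
$\varepsilon>0$.
\end{enumerate}
\end{restatable}

Take $\mu$ lognormal with parameters $(0,\sigma^2)$ in part (ii). The
curve of $\mu+\varepsilon\delta$ satisfies
$\Leh(s+1)/\Leh(s)\to e^{\sigma^2}$ as $s\to\pm\infty$, and its fiber is
trivial. The question of~\cite{ataei} therefore has a negative answer.

%=====================================================================
\section{Positivity}\label{sec:pos}
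%=====================================================================

A signed solution dominated by a multiple of $\mu$ can be added to
$\mu$, after scaling, without destroying positivity. We now give a class
of laws for which the solutions of Theorem~\ref{thm:linear} can be
controlled in this way.

\begin{definition}[Tame measures]
The measure $\mu$ is \emph{tame} if $\mathrm d\mu=\varphi\dd\rho$ on the
logarithmic scale, where $\varphi$ is upper semicontinuous, log-concave
and positive on some open interval, and where
\[
 \mathrm d\rho=h\dd t+\mathrm d\sigma\ge c\dd t
\]
with $h$ of bounded variation on $\R$, $\sigma$ a finite signed measure
and $c>0$.
\end{definition}

\begin{definition}[Dominated width and regular tails]
The \emph{dominated width} $w_\mu^*$ is the supremum of the $v>0$ for
which $\mu$ has a density $f$ holomorphic in $|\Im t|<v$ with
\begin{equation}\label{eq:dom}
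 |f(t+iu)|\le C_v\,f(t),\qquad t\in\R,\ |u|<v .
\end{equation}
It is zero if there is no such $v$. The right tail of $\mu$ is
\emph{regular} if one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item for large $t$ there is a density
$e^{-\alpha t}\bigl(p(t)+O(e^{-\delta t})\bigr)$, with $p$ a nonzero
polynomial and $\delta>0$;
\item $\sup I=\infty$ and
$\limsup_{s\to\infty}\Leh_\mu(s+1)/\Leh_\mu(s)<\infty$.
\end{enumerate}
Regularity of the left tail is defined through the reflection
$t\mapsto-t$.
\end{definition}

Every law for which $\log X$ has a log-concave density is tame. So is
every law with a positive continuous density and two tails of type (a),
whatever its shape; one takes $\varphi$ to agree with the leading terms
in the tails. Under bound~\eqref{eq:dom} a shift of contour gives
\begin{equation}\label{eq:shift}
 \int_\R e^{st}f(t+iu)\dd t=e^{-ius}Z_\mu(s),\qquad s\in\Omega,
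\end{equation}
so that $w_\mu^*\le w_\mu$.

\begin{restatable}[Exact criterion]{theorem}{thmtame}\label{thm:tame}
Let $\mu$ be tame, and let $n_\mu'$ count its periodic zeros in the
upper half-plane without multiplicity.
\begin{enumerate}
\item If $n_\mu\ge1$ or $w_\mu^*>2\pi$, then $\mu$ is not determined.
Moreover $\dim\Fib_\mu\ge2n_\mu'+2\lceil w_\mu^*/2\pi\rceil-2$.
\item If $w_\mu<\infty$, or if both tails are regular, then
$\dim\Fib_\mu\le2n_\mu+2\lfloor w_\mu^*/2\pi\rfloor$.
\end{enumerate}
Under the hypothesis of \textup{(ii)}, therefore, if $w^*_\mu\neq2\pi$,
\[
 \mu\text{ is determined}\iff n_\mu=0\text{ and }w_\mu^*<2\pi ;
\]
and if the periodic zeros are simple and $w_\mu^*\notin2\pi\Z$,
\[
 \dim\Fib_\mu=2n_\mu+2\Bigl\lfloor\frac{w^*_\mu}{2\pi}\Bigr\rfloor .
\]
\end{restatable}

The hypothesis of part (ii) holds automatically unless $\mu$ has an
entire density. Outside the tame class the positivity constraint can
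take any form.

\begin{restatable}[All convex sets occur]{theorem}{thmconvex}\label{thm:convex}
For every nonempty compact convex set $D\subset\R^d$ there is a
probability law $\mu$, with $I=\R$, a real-analytic density and no
periodic zeros, such that the probability laws in $\Fib_\mu$ form a set
affinely isomorphic to $D$. The width $w_\mu$ can be taken finite and
arbitrarily large.
\end{restatable}

When $D$ is a point, this gives determined laws with a linear fiber of
arbitrarily large dimension. No formula in $n_\mu$ and $w_\mu$ can thus
give $\dim\Fib_\mu$ for all laws.

%=====================================================================
\section{Characterization}\label{sec:char}
%=====================================================================

For the classical families the invariants are read off from Stirling's
formula.

\begin{restatable}[Heavy-tailed fibers]{proposition}{propexamples}\label{prop:examples}
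Assume in each case that the curve is defined on an open interval.
\begin{enumerate}
\item Every law in the dictionary of~\cite[Table~1]{ataei} other than
the lognormal is determined.
\item Let $X=\prod_{j\le k}B_j^{r_j}$, with independent Beta-prime
variables $B_j$ and exponents $r_j\ge1$, and put $R=\sum_jr_j$. The fiber
of $X$ has dimension $2\lceil R/2\rceil-2$. In particular a product of
$k$ independent $F$ variables is determined if and only if $k\le2$.
\item A product of at most three independent half-Cauchy variables is
determined. For four factors the fiber consists of the positive
multiples of the measures, on the logarithmic scale,
\begin{equation}\label{eq:four}
 8b\,\delta_0+\Bigl[\tfrac23(1+b)\Bigl(1+\frac{t^2}{\pi^2}\Bigr)-8b\Bigr]
 \frac{2t}{\pi^2\sinh t}\dd t,\qquad 0\le b\le\tfrac1{11}.
\end{equation}
\item A mixture of two half-Cauchy laws of different scales is
determined if the weights are unequal. If they are equal, its fiber has
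infinite dimension.
\end{enumerate}
\end{restatable}

Part (i) could also be obtained by combining the arguments
of~\cite{ataei} and~\cite{kp}. The curves of products of $F$ variables
are rational and have no imaginary period, so the fibers in part (ii)
owe nothing to resonance. Two $F$ factors and four half-Cauchy factors
both have the critical width $2\pi$, with opposite outcomes. The
exclusion of that width in Theorem~\ref{thm:tame} is therefore
necessary.

%=====================================================================
\section{Statistical Consequences}\label{sec:stat}
%=====================================================================

Division of curves removes multiplicative noise of known
law~\cite[Section~4]{ataei}. A size-biased sample makes that knowledge
unnecessary. The result is in the spirit of Kotlarski's identification
from repeated measurements~\cite{kotlarski}, but it uses two marginal
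laws and no paired observations.

\begin{restatable}[Blind deconvolution]{corollary}{corblind}\label{cor:blind}
Consider pairs of positive variables $(X,N)$ with
$[0,1]\subset I(X)\cap I(N)$ and $\E N=1$. Let $Y=XN$ and $Y^*=X^*N$,
where $X^*$ has the size-biased law of $X$ and the factors are
independent. The laws of $Y$ and $Y^*$ determine those of $X$ and $N$:
\begin{enumerate}
\item among all pairs whose noise has no periodic zero, whatever the law
of $X$;
\item among all pairs, if $Y$ has no periodic zero.
\end{enumerate}
\end{restatable}

Part (ii) covers a lognormal signal with lognormal noise, although
neither factor is determined by its own curve.

The linear fiber governs efficiency. The empirical curve under a law $P$
has influence function
$\psi_s(x)=x^{s-1}(x-\Leh_P(s))/Z_P(s-1)$~\cite[Section~7]{ataei}. It is
square integrable when $s$ and $s-1$ lie in $J=\frac12I(P)$.

\begin{restatable}[Completeness of influence functions]{corollary}{coreff}\label{cor:eff}
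Suppose that $Z_P$ has no zero with real part in $J$, and that
$e^{v|y|}Z_P(x+iy)$ is unbounded in $y$ for some $x\in J$ and $v<2\pi$.
If $T\subset J\cap(J+1)$ has an accumulation point in that interval,
then $\{\psi_s:s\in T\}$ spans a dense subspace of the mean-zero
functions in $L^2(P)$.
\end{restatable}

The score of any regular parametric model through $P$ is then a limit of
linear combinations of the $\psi_s$. This is the usual condition for
optimally weighted fits of a transform to approach full efficiency as
the grid is refined~\cite{fm}. It holds, for instance, for every Gamma
law.

%=====================================================================
\section{Conclusion}\label{sec:concl}
%=====================================================================

The Lehmer curve loses the periodic zeros of the Mellin transform and a
constant factor, and nothing else. Counting those zeros, together with
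the ones at infinity, gives the dimension of the signed fiber of any
measure of noncritical width, and of the positive fiber under the
hypotheses of Theorem~\ref{thm:tame}. Slow growth of the curve is
sufficient for determinacy, but fast growth does not prevent it.

Two cases of the tame problem are not settled here. At a critical width,
or with multiple periodic zeros, Theorem~\ref{thm:tame} gives two-sided
bounds in place of a formula. And for a law of infinite width and finite
dominated width with an irregular tail, we have not excluded gauges with
infinitely many zeros modulo one.

\appendix
%=====================================================================
\section{Proofs}
%=====================================================================

The Fourier transform of a finite measure $\rho$ is
$y\mapsto\int e^{iyt}\dd\rho(t)$. Constants $C$ and $c$ may change from
line to line.

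\lemgauge*

\begin{proof}
\emph{Assertion (i).} The interval $J=I(\mu)\cap I(\nu)$ has length
greater than one, and by analyticity the curves agree on $J\cap(J+1)$.
Thus $Z_\nu/Z_\mu$ extends from $J$ to a positive real-analytic function
$G$ of period one, and $GZ_\mu$ continues $Z_\nu$ analytically along
$I(\mu)$. By Landau's theorem~\cite[Chapter~II]{widder}, a finite
endpoint of the interval of convergence of the Laplace transform of a
positive measure is a singular point. Hence $I(\mu)\subset I(\nu)$, and
equality follows by symmetry.

\emph{Assertion (ii).} Fix a closed substrip of width one. It contains a
representative of every periodic zero, and $Z_\mu$ is bounded on a
slightly wider strip. The Blaschke condition for the wider strip gives
\begin{equation}\label{eq:blaschke}
 \sum_z(\ord_zZ_\mu)\,e^{-\pi|\Im z|}<\infty,
\end{equation}
the sum running over the narrower one. So $\sum_jq_j<\infty$ and the
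product converges locally uniformly. Each factor is positive on $\R$.

\emph{Assertion (iii).} The quotient $G_\nu$ is meromorphic on $\Omega$,
and $G_\nu(s)=G_\nu(s-1)$ whenever both points lie in $\Omega$. The
integer translates of $\Omega$ cover $\C$, which gives the extension. The
order of a pole at $z$ is at most $\ord_{z+k}Z_\mu$ for every $k$ with
$z+k\in\Omega$, so $G_\nu\Pi_\mu$ is entire. Injectivity is uniqueness
for the Fourier transform of $e^{st}\dd\nu$.
\end{proof}

\thminversion*

\begin{proof}
\emph{Assertion (i).} The map $\zeta=\tan(\pi z/2)$ sends
$\{|\Re z|<\frac12\}$ onto the unit disc, and sends the ends
$\pm i\infty$ to $\pm i$. Put $F(\zeta)=Z_\mu(s+z)$. This function is
bounded, satisfies $F(0)>0$, and is holomorphic across the circle except
at $\pm i$. Its canonical factorization~\cite[Chapter~II]{garnett} reads
\[
 \log|F(\zeta)|=\sum_a\log\Bigl|\frac{\zeta-a}{1-\bar a\zeta}\Bigr|
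 +\int_{|\xi|=1}\frac{1-|\zeta|^2}{|\xi-\zeta|^2}
 \Bigl(\log|F(\xi)|\,\frac{|\mathrm d\xi|}{2\pi}-\mathrm d\lambda(\xi)\Bigr),
\]
where $a$ runs over the zeros and the singular measure $\lambda$ is
carried by $\{\pm i\}$.

Differentiate along the real axis at $z=0$, where
$\mathrm d\zeta/\mathrm dz=\pi/2$. The left side gives $K_\mu'(s)$. The
Poisson kernel gives $\pi\Re\xi$, which vanishes at $\pm i$, so
$\lambda$ contributes nothing. On the lines $z=\pm\frac12+iy$ one has
\[
 \Re\xi=\pm\frac1{\cosh\pi y},\qquad
 |\mathrm d\xi|=\frac{\pi\dd y}{\cosh\pi y}.
\]
The two lines enter with opposite signs, and their difference is the
integral in formula~\eqref{eq:inversion}. A zero $z_0$ of $Z_\mu$
corresponds to $a=\tan(\pi(z_0-s)/2)$ and contributes
\[
 \frac\pi2\,\Re\Bigl(a-\frac1a\Bigr)=\pi\,\Re\cot\pi(s-z_0).
\]
This is $O(e^{-2\pi|\Im z_0|})$, so the sum converges absolutely by
bound~\eqref{eq:blaschke}.

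\emph{Assertion (ii).} The function $W=Z_\mu/\Pi_\mu$ is holomorphic on
$\Omega$, and $\ord_zW=d(z)$. On $\R$ the $j$th factor of $\Pi_\mu$
equals $4q_j|\sin\pi(s-z_j)|^2$, with $z_j=x_j+iy_j$. Its logarithmic
derivative is $2\pi\Re\cot\pi(s-z_j)$. This is the contribution to
formula~\eqref{eq:inversion} of one representative of each of the
classes $z_j+\Z$ and $\bar z_j+\Z$. If the representatives lie on the
boundary of the strip, both quantities are zero. Subtraction gives the
stated expression for $W'/W$. It depends only on the curve and holds on
an open interval, so it determines $W$ on $\Omega$ up to a constant.

\emph{Assertion (iii).} By Lemma~\ref{lem:gauge}(i) the two measures
have the same strip. Apply assertion (ii) to both.
\end{proof}

The dimension count rests on two auxiliary facts. The first is a form of
the two-constants theorem.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
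Let $E\subset(a,b)$ be compact and let $U\subset(a,b)$ be a closed
interval of length one. There is $c>0$ such that, for every real $y$ and
every $F$ holomorphic with $|F|\le1$ on the rectangle
$[a,b]+i[y-1,y+1]$,
\[
 \log|F(x+iy)|\le c\int_U\log|F(x'+i(y+1))|\dd x',\qquad x\in E .
\]
\end{lemma}

\begin{proof}
The subharmonic function $\log|F|$ is at most its Poisson integral over
the boundary of the rectangle. As it is nonpositive, we may keep only
the segment $U+i(y+1)$. There the Poisson kernel is bounded below by a
positive constant, uniformly in $x\in E$.
\end{proof}

For a function $G$ of period one, write
$m_G(y)=\int_0^1\log^+|G(x+iy)|\dd x$.

\begin{lemma}[Transcendental gauges]\label{lem:trans}
Let $n_\mu<\infty$, let $\nu\in V_\mu$ and put $G=G_\nu$. If $G\Pi_\mu$
is not a trigonometric polynomial, then $m_G(y)/y\to\infty$ as
$y\to\infty$, and $w_\mu=\infty$.
\end{lemma}

\begin{proof}
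The function $H=G\Pi_\mu$ is entire, periodic and real on $\R$. Its mean
$m_H$ is convex and even, hence nondecreasing on $[0,\infty)$, and
$m_H(y)\le m_G(y)+O(y)$. The submean inequality on discs of radius
$\frac12$ gives
\[
 \log^+|H(x\pm iy)|\le\tfrac4\pi\,m_H(y+\tfrac12),\qquad y\ge\tfrac12 .
\]
If $m_G(y)/y$ stayed bounded along a sequence tending to infinity, then
$|H|\le e^{Cy}$ on a sequence of lines $\Im s=\pm y$. The $k$th Fourier
coefficient of $H$ would be at most $e^{(C-2\pi|k|)y}$ along that
sequence, and would vanish for large $|k|$. This proves the first claim.

Take $[a,b]\subset I$ of length greater than one, and let $M$ bound both
$|Z_\mu|$ and $|Z_\nu|$ over it. Then $F=Z_\mu/M$ satisfies
$|F|\le\min(1,1/|G|)$, and Lemma~\ref{lem:prop} gives
\begin{equation}\label{eq:key}
 |Z_\mu(x+iy)|\le M\exp\bigl(-c\,m_G(|y|+1)\bigr)
\end{equation}
for $x$ in any given compact subset of $(a,b)$. Negative $y$ is covered
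by conjugation. Hence $w_\mu=\infty$.
\end{proof}

\thmlinear*

\begin{proof}
\emph{Assertion (i).} By Lemma~\ref{lem:trans}, $G_\nu=P/\Pi_\mu$ for a
trigonometric polynomial $P$. If $\deg P=n_\mu+N$ with $N\ge1$, then
$|G_\nu(s)|\ge c\,e^{2\pi N|\Im s|}$ for large $|\Im s|$. Since
$Z_\mu=Z_\nu/G_\nu$ and $Z_\nu$ is bounded on closed substrips,
$w_\mu\ge2\pi N$.

\emph{Assertion (ii).} The function $PZ_\mu/\Pi$ is holomorphic on
$\Omega$, real on $I$, and exponentially decreasing on closed substrips.
Insert it for $Z_\mu$ in formula~\eqref{eq:fourier}. By Cauchy's theorem
the resulting real continuous function $g$ does not depend on $s$. It is
therefore $O(e^{-st})$ for every $s\in I$. So $e^{st}g$ is integrable
for every $s\in I$, and $g$ has transform $PZ_\mu/\Pi$.

\emph{Assertion (iii).} Trigonometric polynomials of degree at most $N$
form a space of dimension $2N+1$. If both invariants are finite and
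$w_\mu\notin2\pi\Z$, the degree conditions in (i) and (ii) coincide for
$k=n_\mu$. If either is infinite, (ii) gives infinite dimension.
\end{proof}

\cordet*

\begin{proof}
Assertion (i) follows from bound~\eqref{eq:RR} and
formula~\eqref{eq:fourier}. For (ii), place the atom at $x=1$ by
scaling. We may assume that $\mu$ is not concentrated there, since a
point mass is determined by (i). The measure $\mu+\varepsilon\delta$ has
no density, so its width is zero. Each class $z+\Z$ has two consecutive
points in $\Omega$. A periodic zero therefore gives a point $z$ with
\[
 Z_\mu(z)=Z_\mu(z-1)=-\varepsilon .
\]
The function $Z_\mu(z)-Z_\mu(z-1)=\int x^{z-1}(x-1)\dd\mu$ is not
identically zero, so it has countably many zeros. Each excludes at most
one value of $\varepsilon$.
\end{proof}

We next prepare the estimates for tame measures. Put
\[
 \mathrm d\nu^s=e^{st}\dd\nu,\qquad
 \|\nu\|_*=\sup_t|\nu|([t,t+1]),\qquad
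 A(s)=\sup_te^{st}\varphi(t).
\]
The Fourier transform of $\nu^s$ is $y\mapsto Z_\nu(s+iy)$. Call a
family of functions of $y$, indexed by $s$, \emph{controlled} if they
are Fourier transforms of finite complex measures of norm
$\|\cdot\|_*$ at most $CA(s)$. Call it \emph{strongly controlled} if
they are Fourier transforms of integrable functions bounded by $CA(s)$.
Strong control implies control. Since
\[
 |\psi*\nu|\le\|\nu\|_*\sum_{k\in\Z}\sup_{[k,k+1]}|\psi|,
\]
a controlled family multiplied by a bounded family of Schwartz functions
is strongly controlled. We refer to this as the \emph{multiplier rule}.

\begin{lemma}[Tame estimates]\label{lem:tame}
Let $\mu$ be tame. Then:
\begin{enumerate}
\item $\varphi(t)=\inf_se^{-st}A(s)$, where $s$ runs over any dense
subset of $I$;
\item $Z_\mu(s+iy)$, $s\in I$, is controlled;
\item for $z$ with fixed imaginary part $y_0\neq0$, the family
$Z_\mu(s+iy)/(s+iy-z)$, $s\in I\setminus\{\Re z\}$, is strongly
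controlled, uniformly in $\Re z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (ii) holds because $\|\rho\|_*<\infty$. For $s\in I$ the
log-concave function $e^{st}\varphi$ is integrable, hence bounded.
Conversely, if $A$ is finite near $s$, then $e^{st}\varphi$ decays
exponentially and $Z_\mu(s)<\infty$. So $I$ is the interior of the
domain of $\log A$, which is the convex conjugate of $-\log\varphi$.
Assertion (i) now follows from the Fenchel--Moreau theorem, because a
closed convex function of one variable is continuous on its domain.

For (iii), $1/(s+iy-z)$ is the Fourier transform of
$\pm e^{(s-z)t}$ restricted to the half-line on which it decays. Write
this kernel as $\pm e^{-iy_0t}\kappa(t)$, where $0\le\kappa\le1$ and
$\kappa$ has total variation two. Its convolution with $\mu^s$ has
modulus
\[
 \Bigl|\int e^{iy_0\tau}\kappa(t-\tau)\,e^{s\tau}\varphi(\tau)
 \bigl(h(\tau)\dd\tau+\mathrm d\sigma(\tau)\bigr)\Bigr| .
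\]
The part involving $\sigma$ is at most $A(s)|\sigma|(\R)$. The function
$e^{s\tau}\varphi(\tau)$ is unimodal, so its variation is at most
$2A(s)$. Thus $\kappa(t-\tau)e^{s\tau}\varphi(\tau)h(\tau)$ is
integrable with variation at most $CA(s)$. Integration by parts bounds
the remaining part by $CA(s)/|y_0|$.
\end{proof}

\thmtame*

\begin{proof}
\emph{Assertion (i).} Let $\Pi$ be the product of the factors of
$\Pi_\mu$ belonging to $k$ distinct periodic zeros, each taken once. Let
$G=P/\Pi$ with $\deg P<k+w_\mu^*/2\pi$. By Theorem~\ref{thm:linear}(ii),
$GZ_\mu$ is the transform of a continuous function $g$. We claim that
\begin{equation}\label{eq:claim}
 |g|\le C\varphi .
\end{equation}
The poles of $G$ are simple and nonreal. Let $s\in I$ differ from their
real parts, and let $z_j$ be the poles with $|\Re z_j-s|<1$, with
residues $a_j$. Choose an even $\chi\in C_c^\infty(\R)$ equal to one on
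an open interval containing zero and the imaginary parts of all poles.
With $\zeta=s+iy$, split
\[
 G(\zeta)=\chi(y)\Bigl(G(\zeta)-\sum_j\frac{a_j}{\zeta-z_j}\Bigr)
 +\chi(y)\sum_j\frac{a_j}{\zeta-z_j}+(1-\chi(y))\,G(\zeta).
\]
We show that each term, multiplied by $Z_\mu(\zeta)$, is strongly
controlled.

The bracket in the first term has no pole within distance one of the
line $\Re\zeta=s$. Up to integer translation it is one of finitely many
meromorphic functions. The first term is thus a bounded family of
Schwartz functions, and the multiplier rule applies. The second term is
handled by Lemma~\ref{lem:tame}(iii) and the multiplier rule.

If $\deg P<k$, the third term decays exponentially with all its
derivatives, uniformly in $s$, and the multiplier rule applies again.
Otherwise choose $u$ with $2\pi(\deg P-k)<u<w_\mu^*$, and on the
half-line $\pm y>0$ write
\[
 (1-\chi)\,G\,Z_\mu=\bigl[(1-\chi)\,G\,e^{\mp uy}\bigr]\,
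 \bigl[e^{\pm uy}Z_\mu\bigr].
\]
The first factor, extended by zero to the other half-line, is a bounded
family of Schwartz functions. By identity~\eqref{eq:shift}, the second
is a unimodular multiple of the Fourier transform of $e^{st}f(t\pm iu)$.
It is controlled by bound~\eqref{eq:dom} and Lemma~\ref{lem:tame}(ii).

We have shown $e^{st}|g(t)|\le CA(s)$ for a dense set of $s$, and
Lemma~\ref{lem:tame}(i) gives bound~\eqref{eq:claim}. Since
$\mathrm d\mu\ge c\varphi\dd t$, the measure
$\mathrm d\mu+\varepsilon g\dd t$ belongs to $\Fib_\mu$ for small
$\varepsilon$. So $g\dd t$ lies in the span of the fiber. Counting the
polynomials $P$ gives the lower bound. If $n_\mu\ge1$, the choice $k=1$,
$P=1$ gives a nonconstant gauge. If $w_\mu^*>2\pi$, so does the choice
$k=0$, $P=\cos2\pi s$.

\emph{Assertion (ii).} We may assume that $n_\mu$ and $w_\mu^*$ are
finite. Let $\nu\in\Fib_\mu$ have gauge $G$. It suffices to prove that
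$G\Pi_\mu$ is a trigonometric polynomial of degree at most
$n_\mu+w^*_\mu/2\pi$.

Suppose first that it is a trigonometric polynomial, of degree
$n_\mu+N$ with $N\ge1$. Take a Schwartz function $\psi\ge0$ with
$\psi\ge1$ on $[-1,1]$, whose Fourier transform $\widehat\psi$ is
supported in so short an interval about zero that no pole of $G$ has its
imaginary part there. The Fourier transform of $\psi*\nu^s$ is
$\widehat\psi(y)G(s+iy)Z_\mu(s+iy)$, which is strongly controlled. Since
$\nu$ is positive, it follows that $\|\nu^s\|_*\le CA(s)$. Thus
$Z_\nu(s+iy)$ is controlled.

As in the proof of Theorem~\ref{thm:linear}(i), $w_\mu\ge2\pi N$, so $f$
is holomorphic in $|\Im t|<2\pi N$. Choose $\chi\in C_c^\infty(\R)$
equal to one on an open interval containing the imaginary parts of all
zeros and poles of $G$. For $|u|\le v<2\pi N$, the Fourier transform of
$e^{st}f(t+iu)$ is a unimodular multiple of
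\[
 e^{uy}Z_\mu(s+iy)=\chi(y)e^{uy}\,Z_\mu(s+iy)
 +\frac{(1-\chi(y))e^{uy}}{G(s+iy)}\,Z_\nu(s+iy).
\]
Both multipliers are Schwartz functions, bounded uniformly in $s$ and
$u$. The multiplier rule and Lemma~\ref{lem:tame}(i) give
$|f(t+iu)|\le C\varphi(t)$. Since $f\ge c\varphi$ almost everywhere and
$f$ is continuous, bound~\eqref{eq:dom} follows. Hence
$w_\mu^*\ge2\pi N$, as required.

Suppose next that $G\Pi_\mu$ is not a trigonometric polynomial. By
Lemma~\ref{lem:trans}, $w_\mu=\infty$, so both tails are regular. We
show that $w^*_\mu=\infty$, a contradiction. The density $f$ is entire,
so $\varphi$ is positive everywhere and $f$ is bounded below on compact
sets. By reflection it is enough to prove bound~\eqref{eq:dom} for each
fixed $v$ and all large positive $t$.

For a tail of type (a), $Z_\mu$ continues to $\Re s<\alpha+\delta$ with
a single pole, at $\alpha$ and of order $\deg p+1$. On closed substrips
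of the enlarged strip it is bounded for $|\Im s|\ge1$. Apply
Lemma~\ref{lem:prop} with $b=\alpha+3\delta/4$ and $U\subset I$. It
shows that $Z_\mu$ decays faster than any exponential, uniformly up to
the line $\Re s=\alpha+\delta/2$. Moving the contour in
formula~\eqref{eq:fourier} to that line gives, for $|u|<v$ and large
$t$,
\[
 |f(t+iu)|\le Ct^{\deg p}e^{-\alpha t}+Ce^{-(\alpha+\delta/2)t}\le Cf(t).
\]

For a tail of type (b), convexity gives
$\log\Leh_\mu(s)\le K_\mu'(s)\le\log\Leh_\mu(s+1)$. Hence
$K'_\mu(s+2)-K'_\mu(s-2)$ is bounded for large $s$. The functions
\[
 F_s(z)=e^{-zK_\mu'(s)}\,\frac{Z_\mu(s+z)}{Z_\mu(s)}
\]
are therefore uniformly bounded on $|\Re z|\le2$. So are the functions
$G(s+z)F_s(z)$, because
$|Z_\nu(s+z)|\le Z_\nu(s+\Re z)\le(\max_\R G)\,Z_\mu(s+\Re z)$.
Lemma~\ref{lem:prop} now gives, as in bound~\eqref{eq:key},
\[
 |Z_\mu(s+iy)|\le CZ_\mu(s)\exp\bigl(-c\,m_G(|y|+1)\bigr),
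\]
with constants independent of $s$. Since $m_G(y)/y\to\infty$,
formula~\eqref{eq:fourier} yields $|f(t+iu)|\le Ce^{-st}Z_\mu(s)$ for
$|u|<v$.

The bound on $F_s(\pm1)$ and Markov's inequality place half the mass of
$\mu^s$ in an interval of bounded length. So $Z_\mu(s)\le CA(s)$ by
Lemma~\ref{lem:tame}(ii). Finally, let $s$ be a subgradient of
$-\log\varphi$ at $t$. Then $e^{-st}A(s)=\varphi(t)$, and $s\to\infty$
as $t\to\infty$ because $\sup I=\infty$. Therefore
$|f(t+iu)|\le C\varphi(t)\le Cf(t)$ for large $t$.

The two closing statements follow by combining (i) and (ii).
\end{proof}

The next construction uses the fact that multiplying a density by a
function of period $2\pi i$ commutes with the action of trigonometric
gauges.

\thmconvex*

\begin{proof}
Choose any $N\ge1$ with $2N\ge d$, regard $D$ as a subset of $\C^N$, and
translate it so that $0\in D$. Put $a=2\pi N+\pi$ and
$\gamma(t)=e^{-t^2/2}$. For $\theta\in\C^N$ and $g$ holomorphic in
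$|\Im t|<a$ and real on $\R$, define
\[
 T_\theta g(t)=g(t)+\Re\sum_{k=1}^N\theta_k\bigl(g(t-2\pi ik)-g(t)\bigr),
 \qquad t\in\R .
\]
For $g$ of Gaussian decay, $T_\theta$ multiplies the transform by
$1+\Re\sum_k\theta_k(e^{2\pi iks}-1)$. These multipliers are exactly the
trigonometric polynomials of degree at most $N$ that equal one at zero.

Let $f_0(t)=\gamma(t)\bigl(1+(t^2+a^2)^{-1}\bigr)$. Then $f_0\ge\gamma$,
and $|f_0(t-2\pi ik)|\le C\gamma(t)$ for $k\le N$. After shrinking $D$
by a homothety we have $T_\theta f_0\ge\gamma/2$ for all $\theta\in D$.
By separation there are real affine functions $\ell_1,\ell_2,\dots$,
each strictly positive on $D$, with
$D=\{\theta:\ell_j(\theta)\ge0\text{ for all }j\}$. Put $t_j=2^j$ and
\[
 p(t)=\prod_{j\ge1}(1-e^{t-t_j})^2,\qquad
 p_j(t)=\frac{p(t)}{(1-e^{t-t_j})^2},\qquad
 B(t)=\prod_{j\ge1}(1+e^{t-t_j})^2 .
\]
The functions $p$ and $p_j$ are entire, have period $2\pi i$, are
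nonnegative on $\R$, and are bounded in modulus by $B(\Re t)$. The
function $B$ is increasing, and $\log B(t)=O(t\log t)$ as $t\to\infty$.

By interpolation at the points $t_j+2\pi ik$, $|k|\le N$, choose $g_j$,
a real polynomial times $\gamma^2$, with
$T_\theta g_j(t_j)=\ell_j(\theta)$ for all $\theta$. Then choose
$\varepsilon_j>0$ so small that
\begin{gather}
 \varepsilon_j|g_j(t+iu)|\le\frac{2^{-j}\gamma(t)}{1+t^2},
 \qquad t\in\R,\ |u|\le a,\label{eq:small1}\\
 2^{-j-1}(1-e^{t-t_j})^2\gamma(t)+\varepsilon_jT_\theta g_j(t)\ge0,
 \qquad t\in\R,\ \theta\in D.\label{eq:small2}
\end{gather}
The second condition can be met. Near $t_j$, compactness of $D$ gives
$T_\theta g_j>0$ for all $\theta\in D$. Elsewhere
$(1-e^{t-t_j})^2$ is bounded below and $|T_\theta g_j|\le C_j\gamma$.

Define $f=pf_0+\sum_j\varepsilon_jp_jg_j$. By periodicity,
\[
 T_\theta f=p\,T_\theta f_0+\sum_j\varepsilon_jp_j\,T_\theta g_j .
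\]
Multiplying bound~\eqref{eq:small2} by $p_j$ and summing shows that
$T_\theta f\ge0$ for $\theta\in D$. On the other hand
$T_\theta f(t_j)=\varepsilon_jp_j(t_j)\ell_j(\theta)$, with
$p_j(t_j)>0$. Thus $T_\theta f\ge0$ if and only if $\theta\in D$. In
particular $f=T_0f\ge0$. Let $\mu$ be the probability law with density
proportional to $f$.

By bound~\eqref{eq:small1}, $f$ is holomorphic in $|\Im t|<a$, with
Gaussian decay on every narrower strip. So $I=\R$ and $w_\mu\ge a$. Since
$p(ia)\neq0$, $f$ is unbounded near $ia$, so $w_\mu=a$. Also
$f/\gamma\le CB$, and $f/\gamma\to1$ as $t\to-\infty$. Dominated
convergence gives
\[
 e^{-s^2/2}\int e^{st}f(t)\dd t
 =\int\frac{f(t)}{\gamma(t)}\,e^{-(t-s)^2/2}\dd t\longrightarrow\sqrt{2\pi}
\]
as $\Re s\to-\infty$ with $\Im s$ fixed. Hence there is no periodic
zero. By Theorem~\ref{thm:linear}(i), every probability law in
$\Fib_\mu$ has density $T_\theta f/\int f$ for a unique $\theta$, and
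the admissible $\theta$ are the points of $D$.
\end{proof}

It remains to treat the applications.

\propexamples*

\begin{proof}
\emph{Assertion (i).} The rows whose domain is unbounded on the right,
other than the lognormal, are covered in~\cite[Section~6]{ataei}. For
the Pareto, inverse-Gamma, Fr\'echet, stable and Zipf rows, the curve of
$1/X$ is $1/\Leh_\mu(1-s)$. It satisfies $\Leh(s+1)/\Leh(s)\to1$ as
$s\to\infty$, which implies determinacy
by~\cite[Section~5]{ataei}. The remaining rows have zero-free partition
functions. Their widths are $\pi$ for the Beta-prime and $F$ laws,
$\pi/2$ for the half-Cauchy, and $\pi/\beta$ for the log-logistic. In
the last case $I=(-\beta,\beta)$, so $\beta>\frac12$.
Corollary~\ref{cor:det}(i) applies.

\emph{Assertion (ii).} If $B_j$ has parameters $(a_j,b_j)$, then $Z_\mu$
is a multiple of $\prod_j\Gamma(a_j+r_js)\Gamma(b_j-r_js)$. It is
zero-free, and on closed substrips
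\begin{equation}\label{eq:stirling}
 |Z_\mu(x+iy)|\asymp|y|^{\sum_j(a_j+b_j-1)}e^{-\pi R|y|},
 \qquad|y|\to\infty .
\end{equation}
So $w_\mu=\pi R$. The density $f_j$ of $r_j\log B_j$ is a multiple of
$e^{a_jt/r_j}(1+e^{t/r_j})^{-a_j-b_j}$. It is log-concave, and it has
dominated width $\pi r_j$ because
$|1+\varrho e^{i\phi}|\ge(1+\varrho)\cos(\phi/2)$ for $\varrho>0$ and
$|\phi|<\pi$. The convolution $f$ is log-concave. By
identity~\eqref{eq:shift}, $f(\cdot+iu)$ is the convolution of the
functions $f_j(\cdot+iur_j/R)$ for $|u|<\pi R$. Hence $w_\mu^*=\pi R$.

Theorem~\ref{thm:tame} gives the dimension unless $R$ is an even
integer. In that case it gives the stated value as a lower bound, and it
remains to exclude gauges of degree $R/2$. Since $I$ has length greater
than one, $a_j+b_j>r_j\ge1$. By estimate~\eqref{eq:stirling}, such a
gauge would make $Z_\nu$ unbounded on vertical lines, which is
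impossible.

\emph{Assertion (iii).} For $k$ factors $Z_\mu(s)=\sec^k(\pi s/2)$ on
$I=(-1,1)$, so $n_\mu=0$ and $w_\mu=k\pi/2$. The argument of (ii) also
gives $w_\mu^*=k\pi/2$. This settles $k\le3$. For $k=4$, the gauge of
any $\nu\in\Fib_\mu$ is, after scaling,
$1+b\cos2\pi s+b'\sin2\pi s$. Then $Z_\nu(iy)\to8(b\pm ib')$ as
$y\to\pm\infty$. The Ces\`aro limit of $Z_\nu(iy)$ along either
half-line is the mass of $\nu$ at $t=0$. Hence $b'=0$ and $b\ge0$, and
\[
 Z_\nu(s)=8b-8b\sec^2\frac{\pi s}2+(1+b)\sec^4\frac{\pi s}2 .
\]
The function $\sec^2(\pi s/2)$ is the transform of
$2t/(\pi^2\sinh t)$. Differentiating twice shows that $\sec^4(\pi s/2)$
is the transform of the same density multiplied by
$\frac23(1+t^2/\pi^2)$. This gives expression~\eqref{eq:four}, which is
nonnegative exactly when $0\le b\le\frac1{11}$.

\emph{Assertion (iv).} Up to scale,
$Z_\mu(s)=(1-p+p\lambda^s)\sec(\pi s/2)$ with $\lambda\neq1$, on
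$I=(-1,1)$. The width is $\pi/2$. The zeros of the first factor are
simple, infinite in number, and lie on one vertical line. That line is
the imaginary axis exactly when $p=\frac12$. A point of $\Omega$ off the
imaginary axis has an integer translate in $\Omega$, and a point on the
axis has none. So $n_\mu=0$ if $p\neq\frac12$, and $n_\mu'=\infty$ if
$p=\frac12$. The density is positive and continuous with tails of type
(a), so $\mu$ is tame. Apply Corollary~\ref{cor:det}(i) and
Theorem~\ref{thm:tame}(i).
\end{proof}

\corblind*

\begin{proof}
We have $\E X=\E Y$ and $Z_{X^*}(s)=Z_X(s+1)/\E X$. For $s$ near one,
therefore,
\[
 \Leh_X(s)=\E Y\cdot\frac{Z_{Y^*}(s-1)}{Z_Y(s-1)},\qquad
 \Leh_N(s)=\frac{\Leh_Y(s)}{\Leh_X(s)} .
\]
So any two candidate noises have the same curve. A periodic zero of $N$
is one of $Y$, since $Z_Y=Z_XZ_N$. In both cases the candidate noises
thus have no periodic zeros, and they coincide by
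Corollary~\ref{cor:inj}. Then $Z_X=Z_Y/Z_N$ near zero determines the law
of $X$.
\end{proof}

\coreff*

\begin{proof}
Let $g\in L^2(P)$ be orthogonal to $\psi_s$ for all $s\in T$, and put
$\mathrm d\nu=g\dd P$. By the Cauchy--Schwarz inequality,
$\int x^s\dd|\nu|<\infty$ for $s\in J$. Orthogonality says that
$Z_\nu(s)=\Leh_P(s)Z_\nu(s-1)$ on $T$, and analyticity extends this to
$J\cap(J+1)$.

The proofs of Lemma~\ref{lem:gauge}(iii), Lemma~\ref{lem:trans} and
Theorem~\ref{thm:linear}(i) use only that $I$ is an open interval of
length greater than one on which the transforms converge. They therefore
apply with $J$ in place of $I$. Relative to $J$ there are no periodic
zeros and the width is less than $2\pi$. So $\nu$ is a multiple of $P$,
and $g$ is constant.
\end{proof}

\end{document}
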